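\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\iu}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Learning of Approximate Stackelberg Solutions from Gaussian Noisy Sums in Energy Trading Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurately a demand-response (DR) aggregator can learn her Stackelberg prices from differentially private reports, in the energy trading game of Kampezidou, Romberg, Vamvoudakis and Mavris with $N$ prosumers and $T$ time slots. The aggregator sees only sums of prosumer messages with Gaussian noise. The privacy budget, the flexibility parameter and a bound on daily energy are fixed, and market prices may differ by a fixed factor of at least $12$. For $T^C\le N\le e^{cT}$, the minimax profit loss per prosumer is shown to be of order $\log(T/\log N)/\log N$, whereas a trusted curator attains $O(T\log N/N)$. In the worst case, loss $\epsilon\in[C/T,c]$ therefore takes $(\epsilon T)^{\Theta(1/\epsilon)}$ prosumers. The lower bound allows arbitrary messages and any number of adaptive rounds. The upper bound uses one round, locally added noise, and a public basis that approximates every best response on a price grid. The smallest such basis also has size $(\epsilon T)^{\Theta(1/\epsilon)}$. Finally, for $N\ge T^{CT}$ the loss falls to $N^{-c}$, with an exponent independent of $T$. The bounds concern information and not running time.
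\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{lexible} household and building loads reach wholesale electricity markets through aggregators. An aggregator posts hourly prices, her prosumers reschedule their demand, and she trades the difference. Her best prices depend on the schedules and preferences of the prosumers, which are the data that they wish to protect. Kampezidou, Romberg, Vamvoudakis and Mavris \cite{source} modeled this interaction as a Stackelberg game and sought a learning method that is at once decentralized, privacy-preserving and scalable. Their method fits the cumulative best response in a basis of $K$ functions and optimizes against the fit. Their guarantee is expressed through the approximation error of the basis.

Two questions decide whether this program can succeed. The first is how large the basis must be, since \cite{source} gives no rate at which the error decreases with $K$. The second is what accuracy remains under a formal privacy guarantee, since in \cite{source} the prosumers withhold their parameters but report exact responses. This paper answers both, for privacy obtained by Gaussian noise on sums, and shows that they have the same answer.

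\emph{Related Work:} Profit maximization from observed responses has been solved for a homogeneous valuation \cite{ruw} and for separable valuations \cite{jmt}. Neither covers prosumers whose hours are coupled by a daily energy constraint. The recent tariff learning method of \cite{cianchi} reaches stationary points and has no differential privacy guarantee. Private distributed algorithms have polynomial error rates for convex coordination problems, such as vehicle charging \cite{han}, but the aggregator's problem is not convex. Differential privacy has also been applied to data exchanged between sequential markets \cite{fioretto}, and to bilevel optimization with a trusted curator \cite{kornowski,lowy}. These works do not determine the global loss attainable without a curator.

The closest lower bound is due to Asi et al.\ \cite{asi}, who show that selecting among $d$ candidates by adaptive Gaussian aggregation needs $\Omega(\sqrt d)$ users. The protocol model below is essentially theirs. Their users hold arbitrary score vectors, whereas a prosumer's scores come from a quadratic program with one coupling constraint, so their bound does not apply to the game.

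Several known ideas are used. Parities separate local from central privacy \cite{klnrs}, and Cheu and Ullman \cite{cu} extended this separation to other models by replacing users one at a time. Planted parity constraints are hard for statistical queries \cite{fpv}. Releasing the summed coefficients of individual polynomial approximations is due to \cite{tuv}, and factorization norms govern one-round local privacy \cite{enu}. Moving payments slightly toward the leader's values before rounding is a standard device in contract design \cite{drt}.

\emph{Contributions:} The following hold under Assumption \ref{ass:scale}, for $C/T\le\epsilon\le c$. First, a public basis of $(\epsilon T)^{O(1/\epsilon)}$ functions is shown to approximate every best response on a price grid, with no condition on elasticities. It gives a one-round private algorithm. Second, a single prosumer is shown to encode a parity of $k$ hourly prices with amplitude of order $1/k$. This yields matching lower bounds $(\epsilon T)^{\Omega(1/\epsilon)}$ on the size of any basis, and on the population needed by any Gaussian noisy-sum protocol. Third, these bounds determine the minimax loss up to constant factors for $T^C\le N\le e^{cT}$ (Theorem \ref{thm:main}). In particular, no such protocol works for all populations of size polynomial in $T$ and $1/\epsilon$, although a curator does. A second estimate of the basis size, valid for arbitrarily small $\epsilon$, gives a polynomial rate once $N\ge T^{CT}$.

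\emph{Nomenclature}:
\begin{equation*}
\begin{array}{rl}
N,T & \text{prosumers, time slots (called hours)}\\
K,J & \text{basis dimension, rounds}\\
\bm\lambda,\p & \text{market prices, aggregator's prices}\\
a,\Lambda,\rho & \text{flexibility, price spread, privacy budget}\\
\theta & \text{private type of a prosumer}\\
\y(\p;\theta) & \text{hourly energy sold by type $\theta$}\\
g_a(\p) & \text{aggregator's profit}\\
\G & \text{price grid $\{0,1/m,\dots,1\}^T$}\\
R(N,T) & \text{minimax loss per prosumer}
\end{array}
\end{equation*}

Section \ref{sec:form} states the game and the privacy model. Section \ref{sec:upper} gives the basis and the algorithm. Section \ref{sec:lower} proves the lower bounds and the minimax rate, and Section \ref{sec:concl} concludes. One probabilistic estimate is proved in the Appendix.

\section{Stackelberg Game Formulation}\label{sec:form}
The game is that of \cite{source}. Only its scale has to be fixed.

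\begin{assumption}\label{ass:scale}
The numbers $a\ge1$, $\Lambda\ge12$ and $\rho>0$ are fixed, and $T\ge2$. Each prosumer's scheduled daily demand is at most $1$. The market prices are public, with $\min_t\lambda_t=1$ and $\max_t\lambda_t\le\Lambda$.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on $(a,\Lambda,\rho)$ and may change between occurrences. Logarithms are natural, and $\clip(x,\alpha,\beta)$ is the point of $[\alpha,\beta]$ nearest to $x$. The condition $\Lambda\ge12$ is needed only for the lower bound on the loss.

\subsection{The prosumer's problem}
A type $\theta=(\mathbf x^{\varnothing},u,W)$ consists of a nonzero schedule $\mathbf x^{\varnothing}\ge0$, an inelasticity $u>0$, and a desired daily demand $W\in[0,a\mathbf 1\tp\mathbf x^{\varnothing}]$. The prosumer chooses a demand $\mathbf x$ with $0\le x_t\le ax^{\varnothing}_t$ and $\mathbf 1\tp\mathbf x=W$. Put
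\[
l_t=(1-a)x^{\varnothing}_t,\qquad h_t=x^{\varnothing}_t,\qquad Q=\mathbf 1\tp\mathbf x^{\varnothing}-W .
\]
In terms of the energy sold, $\y=\mathbf x^{\varnothing}-\mathbf x$, her best response $\y(\p)=\y(\p;\theta)$ solves
\begin{equation}\label{eq:pros}
\max_{\y}\big\{\p\tp\y-u\|\y\|_2^2:\ \mathbf 1\tp\y=Q,\ l_t\le y_t\le h_t\big\}.
\end{equation}
It is the projection of $\p/(2u)$ on the feasible set. With $[x]_t=\clip(x,l_t,h_t)$, the Karush-Kuhn-Tucker conditions give
\begin{equation}\label{eq:kkt}
y_t(\p)=\big[p_t/(2u)+\mu\big]_t ,
\end{equation}
where $\mu$ is any number for which the entries sum to $Q$. Note that $1-a\le l_t\le0\le h_t\le1$ and $\sum_t(h_t-l_t)\le a$. Hence $\|\y(\p)\|_1\le a$ and $\|\y(\p)-\y(\p')\|_1\le a$.

\begin{lemma}\label{lem:basic}
The following hold for all $\p,\p'\in\mathbb R^T$.
\begin{enumerate}
\item $(\p-\p')\tp(\y(\p)-\y(\p'))\ge0$.
\item If $z_t=[p_t/(2u)+\mu]_t$ for an arbitrary $\mu\in\mathbb R$, then $\|\y(\p)-\y(\p')\|_1\le2\|\mathbf z-\y(\p')\|_1$.
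\item $\|\y(\beta\p)-\y(\p)\|_1\le2a(1-\beta)$ for $\beta\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is the monotonicity of projections. By \eqref{eq:kkt}, the entries of $\mathbf z-\y(\p)$ have a common sign. Thus $\|\mathbf z-\y(\p)\|_1=|\mathbf 1\tp\mathbf z-Q|\le\|\mathbf z-\y(\p')\|_1$, which gives part 2. For part 3, apply part 2 at $\beta\p$ with $\beta$ times the multiplier of $\p$, and use $|[\beta x]_t-[x]_t|\le(1-\beta)|[x]_t|$.
\end{proof}

\subsection{The aggregator's problem}
The price cap is $\min_t\lambda_t=1$. The aggregator maximizes
\begin{equation}\label{eq:agg}
g_a(\p)=(\bm\lambda-\p)\tp\sum_{i=1}^N\y(\p;\theta_i),\qquad \p\in\mathbb P=[0,1]^T .
\end{equation}
The \emph{loss} of a price $\hat\p$ is $(\max_{\mathbb P}g_a-g_a(\hat\p))/N$. A price with loss at most $\epsilon$, together with the exact best responses to it, is an $\epsilon$-Stackelberg solution.

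Since $u$ can be arbitrarily small, $g_a/N$ has no uniform Lipschitz constant. A fixed grid suffices nevertheless.

\begin{lemma}\label{lem:grid}
For every population, $\G=\{0,1/m,\dots,1\}^T$ contains a price with loss at most $C/\sqrt m$.
\end{lemma}
\begin{proof}
Let $\p$ be optimal, $\eta=m^{-1/2}$ and $\beta=1/(1+\eta\Lambda)$. Then $\beta(\p+\eta(\bm\lambda-\p))\in\mathbb P$. Write a nearest grid point as $\beta\p'$, so that $\p'=\p+\eta(\bm\lambda-\p)+\mathbf e$ with $\|\mathbf e\|_\infty\le\Lambda\eta^2$. For every type, part 1 of Lemma \ref{lem:basic} gives
\[
(\bm\lambda-\p)\tp(\y(\p')-\y(\p))\ge-a\|\mathbf e\|_\infty/\eta\ge-a\Lambda\eta .
\]
Part 3 gives $\|\y(\beta\p')-\y(\p')\|_1\le2a\Lambda\eta$, and $\|\beta\p'-\p\|_\infty\le C\eta$. Summing over the prosumers yields $g_a(\beta\p')\ge g_a(\p)-CN\eta$.
\end{proof}

\subsection{The privacy model}
\begin{definition}\label{def:protocol}
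A \emph{noisy-sum protocol} has any finite number $J$ of rounds and any finite message dimension. In round $j$, the aggregator uses $\bm\lambda$, her random coins and her earlier observations to choose measurable vector-valued maps $\psi^j_1,\dots,\psi^j_N$ on the set of types. She observes
\[
\mathbf z^j=\sum_{i=1}^N\psi_i^j(\theta_i)+\mathcal N(0,\mathbf I),
\]
with fresh noise in each round. For every $i$, every pair of types and every history, it is required that
\begin{equation}\label{eq:budget}
\sum_{j=1}^J\|\psi_i^j(\theta)-\psi_i^j(\theta')\|_2^2\le\rho .
\end{equation}
She then outputs $\hat\p\in\mathbb P$. Her \emph{view} consists of her coins and observations.
\end{definition}

Condition \eqref{eq:budget} is the usual accounting for Gaussian noise. It makes the view $(\rho/2)$-zero-concentrated differentially private \cite{bs,fz}. Other noise levels are obtained by rescaling the maps. The definition covers secure aggregation with noise. It also covers noise added by each prosumer, since prosumers can be given disjoint coordinates. The algorithm of \cite{source}, with suitably scaled Gaussian noise on the reported responses, is an example.

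Let $R(N,T)$ be the infimum, over noisy-sum protocols, of the worst expected loss over all market prices and populations allowed by Assumption \ref{ass:scale}. Let $N^\star(\epsilon,T)$ be the least integer such that $R(N,T)\le\epsilon$ for all $N\ge N^\star(\epsilon,T)$.

\section{Decentralized Privacy-Preserving Learning with a Public Basis}\label{sec:upper}
Let $K(\epsilon,T,m)$ be the least dimension of a space $\mathbb V$ of real functions on $\G$ with the following property. For every type there are $f_1,\dots,f_T\in\mathbb V$ such that
\[
\max_{\p\in\G}\sum_{t=1}^T|y_t(\p;\theta)-f_t(\p)|\le\epsilon .
\]
By linearity, $\mathbb V$ then approximates the cumulative response of every population within $\epsilon N$. The converse follows by taking identical prosumers.

\begin{theorem}\label{thm:basis}
Under Assumption \ref{ass:scale}, for $0<\epsilon\le1/2$ and $m\ge3$,
\begin{equation}\label{eq:Kfixed}
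K(\epsilon,T,m)\le(T\epsilon^{-1}\log m)^C(C\log m)^{2T}.
\end{equation}
If moreover $\epsilon\ge C/T$ and $m\le2^T$, then
\begin{equation}\label{eq:Klong}
K(\epsilon,T,m)\le(\epsilon T)^{C/\epsilon}.
\end{equation}
\end{theorem}

The proof uses the factorization norm. For a family $\mathcal F$ of complex functions on $\G$, write $\gamma(\mathcal F)\le\Gamma$ if there are vectors $\mathbf e(\p)$ of norm at most $1$ in a Hilbert space such that each $f\in\mathcal F$ equals $\langle\bm\alpha_f,\mathbf e(\p)\rangle$ with $\|\bm\alpha_f\|\le\Gamma$. Direct sums and tensor products give the standard rules
\begin{gather*}
\gamma(\mathcal F+\mathcal F')\le\gamma(\mathcal F)+\gamma(\mathcal F'),\quad
\gamma(\mathcal F\mathcal F')\le\gamma(\mathcal F)\gamma(\mathcal F'),\\
\gamma(\mathcal F_1\cup\dots\cup\mathcal F_r)\le\sqrt r\,\max_j\gamma(\mathcal F_j).
\end{gather*}
Taking the closed absolutely convex hull does not change $\gamma$.

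Carl and Pajor \cite{cp} proved that the $K$th Gelfand number of an operator of norm $1$ from $\ell_1^M$ to a Hilbert space is $O(\sqrt{\log(1+M/K)/K})$. Gelfand numbers equal the Kolmogorov numbers of the adjoint. Hence, for a real family with $\gamma(\mathcal F)\le\Gamma$, some space of dimension at most $K$ approximates every member uniformly on $\G$ within
\begin{equation}\label{eq:cp}
C\,\Gamma\sqrt{\log|\G|/K}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
Fix an integer $d\ge2$. Each approximation below costs at most $C/d$ in $\ell_1$ norm, uniformly over types and grid prices.

\emph{Step 1: An integral formula.} Let
\[
G(\mu)=\sum_t[p_t/(2u)+\mu]_t ,
\]
and let $U_t$ be the open interval of those $\mu$ for which $l_t<p_t/(2u)+\mu<h_t$. The function $G$ is nondecreasing and piecewise linear, with $G'=\sum_t\mathbf 1_{U_t}$ almost everywhere. It is strictly increasing on each $U_t$. By \eqref{eq:kkt},
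\begin{align}
y_t(\p)&=l_t+\int_{U_t}\mathbf 1\{G(\mu)\le Q\}\,\mathrm d\mu\label{eq:int1}\\
&=l_t+\int_{l_t}^{h_t}\mathbf 1\{G_{t,z}(\p)\le Q\}\,\mathrm dz,\label{eq:int2}
\end{align}
where
\[
G_{t,z}(\p)=\sum_{\tau=1}^T[z+\delta_\tau]_\tau,\qquad\delta_\tau=\frac{p_\tau-p_t}{2u}.
\]

\emph{Step 2: Finitely many inelasticities.} If $u\le1/(2am)$ and $\p\in\G$, each $\delta_\tau$ is zero or has modulus at least $a$. In the second case $[z+\delta_\tau]_\tau$ is an endpoint, determined by the sign of $\delta_\tau$. So by \eqref{eq:int2}, all such $u$ give the same response on $\G$.

If $u\ge Td$, part 2 of Lemma \ref{lem:basic} gives $\|\y(\p)-\y(\mathbf 0)\|_1\le1/d$, and $\y(\mathbf 0)$ does not depend on $u$. Finally, by part 3, replacing $u$ by $u/\beta$ with $\beta\in[1-1/d,1]$ costs at most $2a/d$. It can therefore be assumed that $u$ belongs to a fixed geometric sequence $\mathbb U$ with $|\mathbb U|\le Cd\log(mTd)$.

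\emph{Step 3: Smoothing.} Extend $\mathbf 1\{x\le0\}$ from $(-2a,2a]$ periodically, and convolve it with the Jackson kernel. This kernel is a nonnegative trigonometric polynomial of degree at most $d$, with unit mass and first absolute moment at most $C/d$ \cite{dl}. The result is $S(x)=\sum_{|j|\le d}S_je^{\iu\omega_jx}$, with $\omega_j=\pi j/(2a)$, $|S_j|\le1$ and
\[
\int_{-a}^a\big|S(x)-\mathbf 1\{x\le0\}\big|\,\mathrm dx\le C/d .
\]
Define $\tilde y_t$ by replacing the indicator in \eqref{eq:int1} with $S(G(\mu)-Q)$. When the errors are added over the hours, the factor $\sum_t\mathbf 1_{U_t}=G'$ appears. Since $|G-Q|\le a$, a change of variables gives
\begin{align*}
\|\tilde\y(\p)-\y(\p)\|_1&\le\int\big|S(G-Q)-\mathbf 1\{G\le Q\}\big|\,G'\,\mathrm d\mu\\
&\le C/d .
\end{align*}
This bound does not depend on $T$ or $u$. In the variable $z$,
\begin{equation}\label{eq:fourier}
\tilde y_t(\p)=l_t+\sum_{|j|\le d}S_je^{-\iu\omega_jQ}\int_{l_t}^{h_t}e^{\iu\omega_jG_{t,z}(\p)}\,\mathrm dz .
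\end{equation}

\emph{Step 4: Two factorizations.} Fix $u\in\mathbb U$, $t$ and $\omega=\omega_j$. Let $\mathcal E$ be the family of functions $e^{\iu\omega G_{t,z}}$, as $\mathbf x^{\varnothing}$ and $z\in[1-a,1]$ vary.

(a) The factor $e^{\iu\omega[z+\delta_\tau]_\tau}$ depends on $\p$ through the integer $m(p_\tau-p_t)\in[-m,m]$. It is a sum of three terms. Each term is a unimodular constant, times the indicator of an interval, times one of the fixed functions $1$ and $e^{\iu\omega\delta_\tau}$. Every interval is a disjoint union of $O(\log m)$ dyadic intervals, and every point lies in $O(\log m)$ of them. So the indicators have $\gamma\le C\log m$, and the product rule gives
\begin{equation}\label{eq:gammaA}
\gamma(\mathcal E)\le(C\log m)^T .
\end{equation}

(b) Suppose that $d\le T$. Split $\mathcal E$ into classes according to $\lfloor dz\rfloor$ and the integers $b_\tau=\lfloor dx^{\varnothing}_\tau\rfloor$. Since $\sum_\tau b_\tau\le d$, there are at most $Cd\binom{T+d}{d}\le(2T/d)^{Cd}$ classes. Within a class, $A_\tau=[l_\tau-z,h_\tau-z]$ lies in a fixed interval $I_\tau$ of length $(a(b_\tau+1)+1)/d$. Therefore
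\[
G^\circ:=G_{t,z}-\sum_\tau l_\tau=\sum_\tau\big\langle\mathbf 1_{A_\tau},\mathbf 1_{I_\tau\cap(-\infty,\delta_\tau)}\big\rangle_{L^2(\mathbb R)} .
\]
Here $\sum_\tau|A_\tau|\le a$ and $\sum_\tau|I_\tau|\le3aT/d$. Thus the functions $G^\circ$ of one class have $\gamma\le a\sqrt{3T/d}$.

Because $|\omega G^\circ|\le\pi d/2$, the first $9d$ terms of the Taylor series of $e^{\iu\omega G^\circ}$ approximate it within $(\pi d/2)^{9d}/(9d)!\le2^{-9d}$. By the sum and product rules, these Taylor polynomials have $\gamma\le e^{|\omega|}(a\sqrt{3T/d})^{9d}$. Taking the union over the classes, $\mathcal E$ is within $2^{-9d}$ of a family $\mathcal E'$ with
\begin{equation}\label{eq:gammaB}
\gamma(\mathcal E')\le(2T/d)^{Cd}.
\end{equation}
Using $\mathcal E'$ in \eqref{eq:fourier} changes $\tilde\y$ by at most $a(2d+1)2^{-9d}\le C/d$ in $\ell_1$ norm.

\emph{Step 5: Dimension.} Let $\Gamma_0$ be the right side of \eqref{eq:gammaA} or \eqref{eq:gammaB}. Take the union of the corresponding families over $(u,t,j)$, and add the constant $1$. By \eqref{eq:fourier}, each $\tilde y_t$ lies in $Cd$ times the closed absolutely convex hull of this union. The real parts of the approximants therefore form a family with
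\[
\gamma\le\Gamma:=Cd\sqrt{|\mathbb U|Td}\;\Gamma_0 .
\]
Apply \eqref{eq:cp} with accuracy $1/(Td)$ for each hour. This gives a space of dimension at most
\[
C\Gamma^2T^3d^2\log m\le(Td\log m)^C\,\Gamma_0^2 ,
\]
with total error $C_0/d$ for some constant $C_0\ge2$.

Choose $d=\lceil C_0/\epsilon\rceil$. Then \eqref{eq:gammaA} gives \eqref{eq:Kfixed}. If $\epsilon\ge2C_0/T$, then $d\le T$ and $2\le2T/d\le\epsilon T$. If also $m\le2^T$, the prefactor is absorbed because $T\le(2T/d)^d$, and \eqref{eq:gammaB} gives \eqref{eq:Klong}.
\end{proof}

Fix a space $\mathbb V$ of dimension $K=K(\epsilon,T,m)$ with the approximation property. By Auerbach's lemma, it has a basis $\bm\phi=(\phi_1,\dots,\phi_K)\tp$ in which each function has maximum modulus $1$, and each coefficient of any $f\in\mathbb V$ has modulus at most $\max_{\G}|f|$. For $\epsilon\le1$, every type thus has a matrix $\bm\Theta\in[-2a,2a]^{K\times T}$ with
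\begin{equation}\label{eq:fit}
\max_{\p\in\G}\|\y(\p;\theta)-\bm\Theta\tp\bm\phi(\p)\|_1\le\epsilon .
\end{equation}
Let $\bm\Theta(\theta)$ be the one of least Frobenius norm. In Algorithm \ref{alg}, each prosumer computes this fit herself.

\begin{algorithm}[t]
\caption{One-Round Private Learning of an Approximate Stackelberg Solution}\label{alg}
\textbf{Public:} $\epsilon$, $m=\lceil\epsilon^{-2}\rceil$, the basis $\bm\phi$\\
\For{each prosumer $i$, in parallel}{
Draw $\bm\Xi_i\in\mathbb R^{K\times T}$ with independent $\mathcal N(0,1)$ entries\\
Send $\hat{\bm\Theta}_i=\bm\Theta(\theta_i)+4a\sqrt{KT/\rho}\;\bm\Xi_i$
}
Set $\hat{\bm\Theta}=\sum_i\hat{\bm\Theta}_i$\\
Post $\hat\p\in\arg\max_{\p\in\G}(\bm\lambda-\p)\tp\hat{\bm\Theta}\tp\bm\phi(\p)$
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let Assumption \ref{ass:scale} hold and $0<\epsilon\le1/2$. Algorithm \ref{alg} is a one-round noisy-sum protocol. If $N\ge K^2T^4\epsilon^{-2}\log m$, its expected loss is at most $C\epsilon$ for every population.
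\end{theorem}
\begin{proof}
Two coefficient matrices differ by at most $4a\sqrt{KT}$ in Frobenius norm. So \eqref{eq:budget} holds after the noise is scaled to unit variance. Let
\[
\mathrm{err}=\max_{\p\in\G}\Big\|\hat{\bm\Theta}\tp\bm\phi(\p)-\sum_i\y(\p;\theta_i)\Big\|_1 .
\]
The noise in each entry of $\hat{\bm\Theta}\tp\bm\phi(\p)$ is Gaussian with variance at most $CNK^2T$, and there are $T(m+1)^T$ entries. The Gaussian maximal inequality and \eqref{eq:fit} give
\[
\E\,\mathrm{err}\le\epsilon N+CKT^2\sqrt{N\log m}\le C\epsilon N .
\]
Finally, $g_a(\hat\p)\ge\max_{\G}g_a-2\Lambda\,\mathrm{err}$, and Lemma \ref{lem:grid} applies.
\end{proof}

\begin{remark}
Privacy: Each report in Algorithm \ref{alg} is private by itself, so no secure aggregation is needed. The reports do not involve $\bm\lambda$. While the types stay the same, they can be reused for new market prices at no further privacy cost.
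\end{remark}

\section{Lower Bounds and the Minimax Rate}\label{sec:lower}
A random population is constructed whose mean profit has $2^n$ equally good maximizers $\p^s$, indexed by $s\in\{\pm1\}^n$. A hidden parity pattern then raises the profit at one of them by order $1/k$.

\subsection{The hard populations}
Let $n=\lfloor T/6\rfloor$ and $3\le k\le n$. Put
\[
w=\frac1{4k},\qquad\Delta=\frac1{3k+1},\qquad r_\ell=1-\ell\Delta .
\]
There is a base hour $0$, there are ladder hours $\ell=1,\dots,3k$, and there are literal hours $(j,+)$ and $(j,-)$ for $j=1,\dots,n$. Their market prices and candidate prices are as follows.
\[
\begin{array}{c|cccc}
t&0&\ell&(j,+)&(j,-)\\\hline
\lambda_t&1&5+\mathbf 1\{\ell\text{ odd}\}&12&6\\
p^s_t&0&r_\ell&(1+s_j)/2&(1-s_j)/2
\end{array}
\]
The remaining hours carry no load and have $\lambda_t=1$ and $p^s_t=0$. Three kinds of prosumers are used. The \emph{profit from} a type means $(\bm\lambda-\p)\tp\y(\p;\theta)$.

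A \emph{rigid} prosumer at hour $t$ has $x^{\varnothing}_t=1$, $W=0$ and $u=1$. The profit from her is $\lambda_t-p_t$.

A \emph{pair} prosumer $P(t,\tau,\alpha,\beta)$, where $-1\le\alpha<\beta\le1$, has load in two hours. Her data are $x^{\varnothing}_t=(1+\beta)/4$, $x^{\varnothing}_\tau=(1-\alpha)/4$, $W=(\beta-\alpha)/4$ and $u=1$. Then $Q=1/2$, and the upper bounds force $y_t,y_\tau\ge0$, so the lower bounds play no role. With $\delta=p_t-p_\tau$, problem \eqref{eq:pros} gives $y_t=(1+\clip(\delta,\alpha,\beta))/4$. Up to a constant, four times the profit from her is
\begin{equation}\label{eq:pair}
(\lambda_t-\lambda_\tau-\delta)\clip(\delta,\alpha,\beta)-p_t-p_\tau .
\end{equation}

A \emph{clause} prosumer is described by a $k$-element set $A\subseteq\{1,\dots,n\}$, signs $\sigma\in\{\pm1\}^A$ and a real number $V\in[k,3k]$. Her support consists of the ladder and the hours $(j,\sigma_j)$ with $j\in A$. She has $x^{\varnothing}_t=w/a$ on these $4k$ hours, $W=1-wV$, and $u=\Delta/(2w)\ge1/2$. On her support, \eqref{eq:kkt} reads
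\begin{equation}\label{eq:fill}
y_t-l_t=w\clip\big((p_t-\bar p)/\Delta,0,1\big),
\end{equation}
where the cut-off $\bar p$ makes these quantities sum to $wV$. Define
\[
v=V-|\{j\in A:\sigma_j=s_j\}|\in[0,3k].
\]
At the price $\p^s$, the choice $\bar p=1-(1+v)\Delta$ works. Indeed, it fills her literal hours of price $1$, leaves those of price $0$ empty, and gives
\begin{equation}\label{eq:ladder}
y_\ell-l_\ell=w\clip(v-\ell+1,0,1).
\end{equation}
Each literal hour of price $1$ thus moves her one step down the ladder. Market prices alternate along the ladder, so the profit records the parity of the number of steps.

The law $\nu_0$ is the following mixture, divided by its total weight $561.75$. In each row, the parameters $\ell$, $j$ or $(A,\sigma,V)$ are uniform and independent.
\[
\begin{array}{l|c}
\text{type}&\text{weight}\\\hline
P(\ell,0,-1,r_\ell)&40\cdot4\\
P((j,+),(j,-),0,1)&40\cdot4\\
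P((j,-),0,-1,1)&40\cdot4\\
\text{rigid at }(j,+)&40\cdot2\\\hline
\text{rigid at }(j,+)&3/4\\
\text{clause }(A,\sigma,V)&1
\end{array}
\]
The law $\nu_s$ is obtained by multiplying the density of the clause parameters by $1-\cos(\pi v)$. It is a probability law, because
\begin{equation}\label{eq:parity}
\cos(\pi v)=\cos(\pi V)\prod_{j\in A}(-\sigma_js_j)
\end{equation}
has mean zero over $\sigma$. All these types satisfy Assumption \ref{ass:scale}, $u\ge1/2$ and $\|\y\|_1\le1$.

Let $\bar g_0$ and $\bar g_s$ be the mean profit from a type drawn from $\nu_0$ and $\nu_s$. For uniform $s$, define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{|f|\le1}\E_s\Big|\int f\,\mathrm d(\nu_s-\nu_0)\Big| .
\end{equation}

\begin{proposition}\label{prop:hard}
The following hold.
\begin{enumerate}
\item Every $\p^s$ maximizes $\bar g_0$ over $\mathbb P$.
\item $\bar g_s(\p^s)\ge\bar g_0(\p^s)+1/(25000k)$.
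\item $\kappa\le\binom nk^{-1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $561.75\,\bar g_0=40\mathcal A+\mathcal B$, where $\mathcal A$ comes from the first four rows of the mixture and $\mathcal B$ from the last two. Put
\[
D(\p,s)=\frac1{3k}\sum_\ell|p_\ell-r_\ell|+\frac1n\sum_{j,\pm}|p_{(j,\pm)}-p^s_{(j,\pm)}| .
\]

\emph{Step 1: $\mathcal A$ has a sharp maximum at each $\p^s$.} Additive constants are omitted in this step. With $\delta=p_\ell-p_0$, expression \eqref{eq:pair} for the first row is
\[
\big\{(\lambda_\ell-1-\delta)\min(\delta,r_\ell)-\delta\big\}-2p_0 .
\]
The term in braces has slope $\lambda_\ell-2-2\delta\ge1$ for $\delta<r_\ell$, and slope $-1-r_\ell$ for $\delta>r_\ell$. So the expression is below its value at $\p^s$ by at least $|\delta-r_\ell|+2p_0\ge|p_\ell-r_\ell|$.

Next, fix $j$ and write $p^\pm=p_{(j,\pm)}$, $\delta=p^+-p^-$ and $\delta_+=\max(\delta,0)$. The contribution of rows two to four is decreasing in $p_0$. At $p_0=0$, it equals
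\begin{align*}
&(6-\delta)\delta_+-p^+-p^-+(5-p^-)p^--p^--2p^+\\
&\quad=3|\delta|-\delta_+^2-(p^-)^2\le3|\delta|-\delta^2\le2-(1-|\delta|).
\end{align*}
The first inequality uses $p^-\ge|\delta|$ when $\delta<0$. The value $2$ is attained at both $(p^+,p^-)=(1,0)$ and $(0,1)$, and $1-|\delta|$ is the $\ell_1$ distance to the nearer of these points.

Hence $\mathcal A(\p^s)$ does not depend on $s$, and every $\p\in\mathbb P$ has an $s$ with
\begin{equation}\label{eq:sharp}
\mathcal A(\p)\le\mathcal A(\p^s)-D(\p,s).
\end{equation}

\emph{Step 2: The profit from a clause.} The function $\int_0^v\lceil x\rceil\,\mathrm dx-v(v+1)/2$ has period $1$. Since $V-v$ is an integer, it is a function $q(V)$ of $V$ alone. By \eqref{eq:ladder}, the profit from a clause at $\p^s$ is
\begin{align}
&\sum_t(\lambda_t-p^s_t)l_t+w\sum_{j\in A}\frac{1+\sigma_js_j}{2}(8+3s_j)\notag\\
&+w\Big(\frac92v+\Delta\frac{v(v+1)}2+\Delta q(V)\Big)+\frac w2\dist(v,2\mathbb Z).\label{eq:clause}
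\end{align}
Under $\nu_0$, the law of $v$ does not depend on $s$. Neither does the mean of the first sum, because $p^s_{(j,+)}+p^s_{(j,-)}=1$. The second sum, with its factor $w$, has mean $1+\frac3{8n}\sum_js_j$. The rigid row of weight $3/4$ contributes a constant minus $\frac3{8n}\sum_js_j$. Thus $\mathcal B(\p^s)$ does not depend on $s$.

\emph{Step 3: $\mathcal B$ grows slowly away from $\p^s$.} Fix $(A,\sigma)$, and let $Y=w\sum_t|p_t-p^s_t|$, with the sum taken over the support. Under $\nu_0$, the cut-off $\bar p$ at $\p^s$ is uniform on an interval of length $2k\Delta\ge1/2$. When $p^s_t$ is replaced by $p_t$, the absolute change in the right side of \eqref{eq:fill} has integral $w|p_t-p^s_t|$ over $\bar p\in\mathbb R$. Part 2 of Lemma \ref{lem:basic}, applied with the cut-off of $\p^s$, gives
\[
\E_V\|\y(\p)-\y(\p^s)\|_1\le4Y .
\]
The profit changes by
\[
(\bm\lambda-\p)\tp(\y(\p)-\y(\p^s))+(\p^s-\p)\tp\y(\p^s).
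\]
Since $|y_t|\le w$, this has mean at most $49Y$. Averaging over $(A,\sigma)$ gives $\E Y\le\frac34D(\p,s)$. The rigid row changes by at most $\frac34D(\p,s)$. Therefore
\[
\mathcal B(\p)\le\mathcal B(\p^s)+38D(\p,s).
\]
Together with \eqref{eq:sharp} and Step 2, this proves part 1.

\emph{Step 4: The planted gain.} For fixed $(A,V)$, all terms of \eqref{eq:clause} except the last have degree at most two in $\sigma$. Since $k\ge3$, they are orthogonal to \eqref{eq:parity}. For fixed $(A,\sigma)$, the variable $v$ is uniform on an interval of length $2k$, which consists of whole periods. Hence
\begin{align*}
561.75\,(\bar g_s-\bar g_0)(\p^s)&=-\frac w2\int_0^1x\cos(\pi x)\,\mathrm dx\\
&=\frac1{4\pi^2k},
\end{align*}
which proves part 2.

\emph{Step 5: Test functions.} For $|f|\le1$, \eqref{eq:parity} gives
\[
\int f\,\mathrm d(\nu_s-\nu_0)=\binom nk^{-1}\sum_Af_A\prod_{j\in A}s_j ,
\]
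with numbers $|f_A|\le1$ that do not depend on $s$. The products are orthonormal in $s$, so the mean square is at most $\binom nk^{-1}$. This proves part 3.
\end{proof}

\subsection{The lower bounds}
The next estimate shows that adaptive use of the same prosumers cannot reveal $s$ when $\kappa$ is small.

\begin{proposition}\label{prop:tv}
Fix a noisy-sum protocol. Let $\mathsf P_0$ and $\mathsf P_s$ be the laws of the view when the $N$ types are drawn independently from $\nu_0$ and $\nu_s$. Then the total variation distance satisfies
\[
\E_s\TV(\mathsf P_s,\mathsf P_0)\le4e^{4\rho}N\kappa^{1/12}.
\]
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass:scale}, the following hold.
\begin{enumerate}
\item If $C/T\le\epsilon\le c$ and $m\ge\epsilon^{-2}$, then $K(\epsilon,T,m)\ge(\epsilon T)^{c/\epsilon}$.
\item If $T\ge C$, $k$ is an integer with $3\le k\le T/49$, and $T^4\le N\le(T/k)^{k/96}$, then $R(N,T)\ge1/(50000k)$.
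\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, take $k=\lfloor1/(32\epsilon)\rfloor$. Consider the clauses with $V=k$ and all signs positive. At $\p^s$, the number $v$ counts the $j\in A$ with $s_j=-1$. So \eqref{eq:ladder} gives
\[
\sum_\ell(-1)^{\ell+1}(y_\ell-l_\ell)=\frac w2\Big(1-\prod_{j\in A}s_j\Big).
\]
Round the ladder prices to the grid. By part 2 of Lemma \ref{lem:basic}, this changes $\y$ by at most $3k/m\le\epsilon$ in $\ell_1$ norm.

Restrict an approximating space to the rounded points, regard its members as functions of $s$, and add the constants. Since $2\epsilon\le w/4$, this space contains a function within $1/2$ of each product $\prod_{j\in A}s_j$. The orthogonal projection of each product on the space therefore has squared norm at least $3/4$. By Bessel's inequality and $n\ge T/7$,
\[
K+1\ge\frac34\binom nk\ge\frac34\Big(\frac T{7k}\Big)^k\ge\frac34(4\epsilon T)^k .
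\]

For part 2, draw $s$ uniformly, and then draw the types independently from $\nu_s$. Since $\binom nk\ge(T/(7k))^k\ge(T/k)^{k/2}\ge N^{48}$, Proposition \ref{prop:hard} gives $\kappa\le N^{-24}$.

The profit from each type is bounded by $12$ in modulus. Under $\mathsf P_0$, the output is independent of $s$. Propositions \ref{prop:hard} and \ref{prop:tv} then give
\begin{align*}
\E_s\E_{\mathsf P_s}\bar g_s(\hat\p)&\le\E_{\mathsf P_0}\E_s\bar g_s(\hat\p)+24\,\E_s\TV(\mathsf P_s,\mathsf P_0)\\
&\le\max_{\mathbb P}\bar g_0+12\kappa+C/N\\
&\le\E_s\bar g_s(\p^s)-\frac1{25000k}+\frac CN .
\end{align*}
It remains to pass from the mean profit to the realized one. Because $u\ge1/2$ and projections are nonexpansive, the profit from each type is $13T$-Lipschitz in $\|\cdot\|_\infty$. Hoeffding's inequality on a grid of spacing $1/N$ gives
\[
\E\sup_{\p\in\mathbb P}\Big|\frac{g_a(\p)}N-\bar g_s(\p)\Big|\le C\sqrt{\frac{T\log N}N}+\frac{CT}N .
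\]
For $N\ge T^4$, all error terms are $o(1/T)$. Since $k\le T$, the expected loss is at least $1/(50000k)$ for large $T$. Some fixed population has at least this expected loss.
\end{proof}

Theorems \ref{thm:basis} and \ref{thm:lower} answer the first question of the introduction: $K(\epsilon,T,m)=(\epsilon T)^{\Theta(1/\epsilon)}$ for $C/T\le\epsilon\le c$ and $\epsilon^{-2}\le m\le2^T$. The next theorem answers the second.

\subsection{The minimax rate}
\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:scale}, there are $c,C>0$, depending only on $(a,\Lambda,\rho)$, such that the following hold.
\begin{enumerate}
\item For $C/T\le\epsilon\le c$,
\[
(\epsilon T)^{c/\epsilon}\le N^\star(\epsilon,T)\le(\epsilon T)^{C/\epsilon}.
\]
\item For $T^C\le N\le e^{cT}$,
\[
c\,\frac{\log(T/\log N)}{\log N}\le R(N,T)\le C\,\frac{\log(T/\log N)}{\log N}.
\]
\item For $N\ge T^{CT}$, $R(N,T)\le N^{-c}$.
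\item For $N\ge2$, a curator who sees all types can publish a $(\rho/2)$-zero-concentrated differentially private price with expected loss at most $CT\log N/N$.
\end{enumerate}
The upper bounds in parts 1--3 are attained by Algorithm \ref{alg}.
\end{theorem}
\begin{proof}
1) Apply Theorem \ref{thm:alg} and \eqref{eq:Klong} with a small constant multiple of $\epsilon$. Powers of $T$ are absorbed, since $T\le(\epsilon T)^{1/\epsilon}$ in this range. This gives $N^\star\le(\epsilon T)^{C_1/\epsilon}$ for a constant $C_1$.

For the lower bound, take $k=\lfloor10^{-5}/\epsilon\rfloor$ and $N=\lfloor(T/k)^{k/96}\rfloor$. For suitable $c$ and $C$, one has $800\le k\le T/49$. The function $k\log(T/k)$ increases on this interval, so $N\ge\lfloor(T/800)^8\rfloor\ge T^4$. Theorem \ref{thm:lower} gives $R(N,T)\ge2\epsilon$. Hence $N^\star\ge(T/k)^{k/96}\ge(\epsilon T)^{c/\epsilon}$.

2) Put $x=T/\log N$ and $k_0=\log N/\log x$. The range of $N$ gives $x\ge1/c$ and $k_0\ge C$, so both can be made as large as needed. Note that $T/k_0=x\log x$.

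For $\epsilon=2C_1/k_0$, part 1 applies and $\epsilon T\le x^2$. Thus $(\epsilon T)^{C_1/\epsilon}\le x^{k_0}=N$, and $R(N,T)\le2C_1/k_0$.

For $k=\lceil192k_0\rceil$, one has $T/k\ge\sqrt x\ge49$. Thus $(T/k)^{k/96}\ge N$, and Theorem \ref{thm:lower} gives $R(N,T)\ge c/k_0$.

3) Run Algorithm \ref{alg} with $\epsilon=N^{-\beta}$, where $0<\beta\le1/2$. By \eqref{eq:Kfixed}, the population required in Theorem \ref{thm:alg} is at most
\[
N^{C_2\beta}(T\log N)^{C_2}(C_2\log N)^{4T}
\]
for a constant $C_2\ge1$. Take $\beta=1/(2C_2)$. If $\log N\ge CT\log T$ with $C$ large, then $\epsilon\le1/2$ and the last two factors have product at most $\sqrt N$. So $R(N,T)\le CN^{-\beta}\le N^{-\beta/2}$.

4) Take $m=N^2$. Changing one type changes $g_a$ by at most $2a\Lambda$. The exponential mechanism \cite{mt} samples $\p\in\G$ with probability proportional to $\exp(\sqrt\rho\,g_a(\p)/(4a\Lambda))$. It is $\sqrt\rho$-differentially private, which implies the stated guarantee \cite{bs}. Its expected profit is at least $\max_{\G}g_a-4a\Lambda\rho^{-1/2}\log|\G|$. Lemma \ref{lem:grid} completes the proof.
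\end{proof}

\begin{remark}
Scalability: For $T^C\le N\le e^{\sqrt T}$, the minimax loss is of order $\log T/\log N$. If $N=T^b$ for a large fixed $b$, it stays of order $1/b$ as $T$ grows, while the curator's loss tends to zero. Throughout the range of part 2, secure aggregation and interaction improve on one round of local noise by at most a constant factor in the loss.
\end{remark}

Three limitations should be noted. First, Algorithm \ref{alg} searches the grid, and its basis comes from an existence theorem, so no polynomial running time is claimed. Second, the constants are not optimized, and the theorems give no useful numerical bound at $T=24$. Third, the lower bound is a worst-case statement about Definition \ref{def:protocol}. It does not cover other noise laws, or general secure computation, which can emulate the curator.

\section{Conclusion and Future Work}\label{sec:concl}
For the energy trading game of \cite{source} and $C/T\le\epsilon\le c$, one quantity, $(\epsilon T)^{\Theta(1/\epsilon)}$, was shown to be both the size of the best public basis and the population needed for private learning from Gaussian noisy sums. Fitting responses in a fixed basis is therefore a minimax optimal design in this model, up to constant factors in the loss. Its worst-case accuracy nevertheless improves only logarithmically until the population is exponential in the horizon.

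Open problems include the rate between $N=e^{cT}$ and $N=T^{CT}$, the rate when prosumers may report only their responses to posted prices, and loads with state-of-charge constraints.

\section{Appendix}
\subsection{Proof of Proposition \ref{prop:tv}}
The prosumers are switched from $\nu_0$ to $\nu_s$ one at a time, as in \cite{cu}. The difficulty is that those already switched may steer the queries toward $s$. The protocol is therefore stopped by an alarm, which knows $s$ and sees a second noisy copy of every sum.

One case of Borell's reverse hypercontractive inequality \cite{borell} is needed. Let $X,X'$ be independent standard Gaussian vectors, let $f\ge0$, and put $\|f\|_q=(\E f(X)^q)^{1/q}$ and $Uf(x)=\E f(x/2+\sqrt3X'/2)$. Then $\|Uf\|_{-1}\ge\|f\|_{1/2}$. H\"older's inequality gives $\|f\|_1^3\le\|f\|_{1/2}\|f\|_2^2$, so
\begin{equation}\label{eq:borell}
\E\big[1/Uf(X)\big]\le\|f\|_2^2/\|f\|_1^3 .
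\end{equation}

Condition on the aggregator's coins. Subtract from each $\psi_i^j$ its value at a fixed type, which does not change her information. Then $\sum_j\|\psi_i^j(\theta)\|_2^2\le\rho$ for every $\theta$.

Embed the rounds in continuous time by setting $\psi_{i,r}=\psi_i^j$ for $r\in(j-1,j]$. For independent standard Brownian motions $B$ and $B'$, let
\begin{align*}
\mathrm dZ_r&=\textstyle\sum_i\psi_{i,r}(\theta_i)\,\mathrm dr+\mathrm dB_r,\\
\mathrm dZ'_r&=\textstyle\sum_i\psi_{i,r}(\theta_i)\,\mathrm dr+\mathrm dB'_r .
\end{align*}
The aggregator observes $\mathbf z^j=Z_j-Z_{j-1}$. Her queries never use $Z'$.

Fix $i$, and put $e_r(\theta)=\int_0^r\|\psi_{i,r'}(\theta)\|_2^2\,\mathrm dr'\le\rho$. For a continuous path $b$, define
\begin{align*}
L_r(\theta,b)&=\exp\Big(\int_0^r\psi_{i,r'}(\theta)\tp\mathrm db_{r'}-\tfrac52e_r(\theta)\Big),\\
F_r(b)&=\Big|\int L_r(\theta,b)\,(\nu_s-\nu_0)(\mathrm d\theta)\Big|,\\
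H_r(b)&=\E_\xi F_r(b+\sqrt3\,\xi).
\end{align*}
The integral against $b$ is a finite sum. The path $\xi$ is a further independent standard Brownian motion, and the queries are held fixed in $\E_\xi$. By dominated convergence, $F_r$ and $H_r$ are continuous in $r$. Both vanish at $r=0$.

Suppose that $X$ is a Brownian motion with variance $5$ per unit time, in a filtration for which the queries are predictable. Then $L_r(\theta,X)$ is an exponential martingale with second moment at most $e^{5\rho}$. So $F_r(X)$ is a submartingale. Since $|\nu_s-\nu_0|$ has mass at most $2$, every stopping time $\tau\le J$ satisfies
\begin{equation}\label{eq:second}
\E F_\tau(X)^2\le4e^{5\rho}.
\end{equation}

Let $\alpha=\kappa^{1/12}$. The alarm time $\zeta$ is the first $r$ at which $H_r(Z-Z')\ge\alpha^5$ for some $i$, and $\zeta=J$ if there is none. It depends only on $s$ and $(Z,Z')$.

\subsubsection{Part 1: The Alarm Is Rare Under $\nu_0$}
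Let all types have law $\nu_0$, and put $X=B-B'+\sqrt3\,\xi$. Since $Z-Z'=B-B'$, optional stopping shows that index $i$ triggers the alarm with probability at most $\alpha^{-5}\E F_J(X)$.

The random function $L=L_J(\cdot,X)$ is independent of $s$. For $x>0$, write $L=\min(L,x)+(L-x)_+$. Apply \eqref{eq:kappa} to the first term, and $(L-x)_+\le L^2/(4x)$ to the second. This gives
\[
\E_s\E F_J(X)\le\kappa x+e^{5\rho}/(2x).
\]
Optimizing over $x$ and summing over $i$ yields
\begin{equation}\label{eq:alarm}
\E_s\Pr\nolimits_0(\zeta<J)\le N\alpha^{-5}\sqrt{2\kappa e^{5\rho}}=\sqrt2\,e^{5\rho/2}N\alpha .
\end{equation}

\subsubsection{Part 2: Switching One Prosumer}
Fix $s$, $i$ and the types of all other prosumers. Let $\mathsf Q$ be the law of $(Z,Z')$ when prosumer $i$ contributes zero to every sum. In this part, $B$ and $B'$ denote the noises under $\mathsf Q$, and expectations are taken under $\mathsf Q$. The queries are then functions of $B$ alone, and again $Z-Z'=B-B'$.

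If prosumer $i$ has type $\theta$, the law of $(Z,Z')$ up to time $r$ has, by Girsanov's formula, the density
\[
\mathcal L_r(\theta)=\exp\Big(\int_0^r\psi_{i,r'}(\theta)\tp\mathrm d(B+B')_{r'}-e_r(\theta)\Big)
\]
with respect to $\mathsf Q$. Put $M_r=\int\mathcal L_r\,\mathrm d(\nu_s-\nu_0)$. Switching her type law from $\nu_0$ to $\nu_s$ changes the law of the paths stopped at $\zeta$ by $\frac12\E|M_\zeta|$ in total variation. The process $M$ is a martingale with $\E M_J^2\le4e^{2\rho}$. Also $\mathcal L_r(\theta)=\E_\xi L_r(\theta,B+B'+\sqrt3\,\xi)$, so
\begin{equation}\label{eq:MH}
|M_r|\le H_r(B+B').
\end{equation}

Let $\zeta'$ be the first $r$ with $\E_\xi F_r(B+2\xi)\ge\alpha$, and $\zeta'=J$ if there is none. This stopping time depends only on $B$. Given $B$, the function $f(\xi)=F_{\zeta'}(B+2\xi)$ depends on finitely many Gaussian increments. By continuity, $\|f\|_1\le\alpha$, with equality when $\zeta'<J$.

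Given $B$, the path $B'+\sqrt3\,\xi$ has the law of $2\xi$. So optional stopping and \eqref{eq:MH} give
\begin{equation}\label{eq:early}
\E|M_{\zeta\wedge\zeta'}|\le\E|M_{\zeta'}|\le\E\|f\|_1\le\alpha .
\end{equation}
On the event $\zeta'<\zeta$, one has $\|f\|_1=\alpha$, while the alarm has not sounded. Hence $Uf(-B')=H_{\zeta'}(B-B')<\alpha^5$ on this event. Condition on $B$, and apply Markov's inequality to $1/Uf(-B')$. By \eqref{eq:borell} and \eqref{eq:second},
\[
\mathsf Q(\zeta'<\zeta)\le\alpha^5\alpha^{-3}\,\E\|f\|_2^2\le4e^{5\rho}\alpha^2 .
\]
With \eqref{eq:early} and the Cauchy-Schwarz inequality, this gives
\[
\E|M_\zeta|\le\alpha+\sqrt{\E M_J^2\;\mathsf Q(\zeta'<\zeta)}\le5e^{7\rho/2}\alpha .
\]

This bound holds for all values of the other types. After $N$ switches, the laws of the stopped paths under $\nu_0$ and $\nu_s$ therefore differ by at most $\frac52e^{7\rho/2}N\alpha$. On the event $\zeta=J$, the stopped paths determine the whole view. Hence
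\[
\TV(\mathsf P_s,\mathsf P_0)\le\Pr\nolimits_0(\zeta<J)+\tfrac52e^{7\rho/2}N\alpha .
\]
Averaging over $s$ and the coins, and using \eqref{eq:alarm} and $\sqrt2+\frac52<4$, proves the proposition.\qed

\end{document}
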